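# The number of projections needed to solve a conic program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adaptive projections are needed to solve a symmetric conic program with $m$ equality constraints, when a projection may be any summary of size polynomial in $m$. For relative error $\varepsilon\ge 2^{-\mathrm{poly}(m)}$ the answer is $m^{1/2+o(1)}\log(2/\varepsilon)$, the iteration count of interior point methods. For every $\delta>0$, approximation within a factor 2 already takes $m^{1/2-\delta}$ rounds on linear programs with polynomially many variables and small integer data. Solving such programs exactly takes $m^{1-\delta}$ rounds. The lower bounds are unconditional, and allow randomization and unlimited computation between rounds.

## 1 Introduction

This paper concerns methods that solve a large Symmetric Conic Program (SCP) by looking only at small summaries of it. SCPs include Linear Programs (LP), second-order cone programs and semidefinite programs. The summaries include Random Projections (RP), weighted samples of the data, and Newton systems. We ask how many summaries must be formed in sequence, when each may depend on all the earlier ones.

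Liberti, Poirion and Vu [12], extending their work on LP [23], showed that one RP approximately preserves the feasibility and the optimal value of an SCP. Inequality constraints are treated in [8, 18]. The errors in [12] are additive, they scale with the norms of the data and of the optimal solutions, and the retrieved solution may lie outside the cone.

The natural remedy is to project again after rescaling the problem around the current solution. For least squares, this gives relative error $\varepsilon$ after $O(\log(1/\varepsilon))$ projections [17]. It is therefore reasonable to hope that a few well chosen projections also suffice for an SCP.

The known upper bounds are much larger. Consider an LP with $m$ equality constraints and $n$ variables. Clarkson's algorithm [7] solves it exactly through $O(m\log n)$ sampled programs, each with $O(m^2)$ variables. The Interior Point Method (IPM) of Lee and Sidford [11] uses $\tilde O(\sqrt m\log(1/\varepsilon))$ linear systems of order $m$. See [9] for distributed IPMs in finite precision, and [20] for the extension of the Lee–Sidford barrier to semidefinite programs. For $\ell_\infty$ regression at constant accuracy, $\tilde O(m^{1/3})$ linear systems are enough [10].

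To our knowledge, no lower bound growing polynomially with $m$ was available for summaries of arbitrary polynomial size. The closest results are those of Chan and Chen [6] and of Assadi, Karpov and Zhang [3] on planar LPs. They give only a constant number of rounds when $n$ is polynomial in the size of a summary. The polynomial pass bounds of [2] for minimum cuts assume subquadratic memory and use exponentially large weights. The bounds in [4, 22] concern total communication, and those in [1, 21] concern particular families of IPMs. The parallel lower bounds of [5, 13] reach depth about $\sqrt m$, but apply to pointwise queries to a function. They do not cover methods that read or aggregate constraints.

We prove the following for all fixed $\delta\in(0,1/2)$ and $C\ge1$, for large $m$, and for summaries of at most $m^C$ bits. Logarithms are in base 2.

- On well-conditioned LPs with polynomially many variables, at least $m^{-\delta}\min\{m,\sqrt{m\log(2/\varepsilon)}\}$ rounds are needed (Thm. 4.1). Thus neither the exponent $1/2$ of Lee and Sidford nor the exponent $1$ of Clarkson can be lowered.
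- If the number of variables is unrestricted and $\varepsilon\ge 2^{-m^C}$, at least $m^{1/2-\delta}\log(2/\varepsilon)$ rounds are needed (Thm. 4.3). An IPM matches this bound in both parameters, up to the factor $m^\delta$ and a logarithm (Prop. 2.3).

The proofs encode pointer chasing [16, 24], a standard source of round lower bounds. It is easy to make an LP follow pointers exactly, but errors then tend to grow by a constant factor at each step. Preventing this by nearly orthogonal encodings costs about $R^3$ dimensions for $R$ steps. Our main construction achieves the same stability in about $R^2$ dimensions. Its ingredients are Reed–Solomon set systems and a hierarchy of addresses reminiscent of tree codes [19]. For Thm. 4.3 we nest this construction across scales, an idea used in the plane in [3, 6].

Sect. 2 defines the model and gives the upper bound. Sect. 3 constructs a polytope of paths and proves its stability. Sect. 4 derives the lower bounds, and Sect. 5 applies them to projection methods.

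## 2 SCPs and protocols

### 2.1 Primal and dual SCPs

Let $\mathbb E=\mathbb E_1\times\mathbb E_2$ be a product of formally real Jordan algebras, ordered by its cone of squares. For $c,A_1,\dots,A_m\in\mathbb E$ and $b\in\mathbb R^m$, consider
$$\min\{\langle c,x\rangle : \langle A_i,x\rangle=b_i\ (i\le m),\ x\succeq0\},\tag{$P$}$$
$$\max\{b^\top y : y\in Y\},\qquad Y=\Big\{y:\sum_{i\le m}y_iA_i\preceq c\Big\}.\tag{$D$}$$
We have $Y=Y_1\cap Y_2$, where $Y_j$ depends only on the components of the data in $\mathbb E_j$. In an LP, each variable of $(P)$ corresponds to a *column* of the data and to one inequality of $(D)$.

We call the pair *tame* if $b\ne0$, strong duality holds, and
$$[-m^{-2},m^{-2}]^m\subseteq Y\subseteq[-m,m]^m.$$
We write $\mathsf v$ for the optimal value. In a tame pair $\mathsf v\ge m^{-2}\|b\|_2>0$.

### 2.2 Protocols

We split the data between two parties. Alice holds the components in $\mathbb E_1$ and Bob those in $\mathbb E_2$. Both know $b$, share random bits, and have unlimited computing power. They send messages in turn, and each message is one *round*.

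**Definition 2.1.** An $(\varepsilon,s)$*-protocol* for a class of tame SCPs uses messages of at most $s$ bits. The messages, the random bits and $b$ determine a number $\tilde{\mathsf v}$ such that, on every instance of the class,
$$\mathsf{Prob}\big[\mathsf v\le\tilde{\mathsf v}\le(1+\varepsilon)\mathsf v\big]\ge2/3.$$

Rounds are counted in the worst case. A linear projection of the data is the sum of the two parties' contributions, so it costs two rounds. Sect. 5 gives further examples.

In *pointer chasing*, Alice holds $f_A:[q]\to[q]$ and Bob holds $f_B:[q]\to[q]$, where $q$ is even. A sequence $(p_0,\dots,p_t)$ in $[q]$ *obeys* $f_A$ if $p_k=f_A(p_{k-1})$ for all odd $k$. It obeys $f_B$ if $p_k=f_B(p_{k-1})$ for all even $k\ge2$. The *true* sequence has $p_0=1$ and obeys both functions. We use the following known bound.

**Theorem 2.2** (Nisan and Wigderson [16]; see Yehudayoff [24] for a stronger bound). *A public-coin protocol with fewer than $t$ rounds that finds the parity of the true $p_t$ with probability at least $2/3$ on every input communicates $\Omega(q/t^2)-O(t\log q)$ bits.*

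### 2.3 The interior point upper bound

The next statement is a routine consequence of the theory of Nesterov and Nemirovskii [15]. We include the proof to account for the number of bits.

**Proposition 2.3.** *For $\varepsilon\in(0,1]$, tame SCPs have a deterministic $(\varepsilon,O(m^2\log m))$-protocol with $O(\sqrt m\log(m/\varepsilon))$ rounds.*

*Proof.* Party $j$ forms the universal barrier $F_j$ of $Y_j\cap[-m,m]^m$. Then $F=F_1+F_2$ is a self-concordant barrier for $Y$ with parameter $\nu=O(m)$ [15]. Let $\|\cdot\|_y$ be its local norm, and put $\lambda(u,y)=\|\nabla F(y)-u\|_y^*$. We use these standard facts [14, Ch. 4].

1. If $r=\|h\|_y<1$, then $y+h\in\operatorname{int}Y$, and the local norms at $y$ and $y+h$ agree within a factor $1/(1-r)$.
2. We have $\|\nabla F(y)\|_y^*\le\sqrt\nu$, and $\|h\|_y\le3\nu$ whenever $y\pm h\in Y$.
3. If $\lambda<1$, a Newton step for $F(y)-u^\top y$ replaces $\lambda$ by at most $\lambda^2/(1-\lambda)^2$.
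4. If $t>0$ and $\lambda(tb,y)\le1/10$, then $\mathsf v-b^\top y\le2\nu/t$.

Tameness gives $\nabla^2F(y)\succeq m^{-3}I$ for all $y$, and $\nabla^2F(0)\preceq9\nu^2m^4I$.

The parties keep a common point $y$ and a common matrix $G$, initially $0$ and $I$. The matrix $G$ is always within a factor $m^{O(1)}$ of $\nabla^2F(y)$. Party $j$ sends
$$G^{-1/2}\nabla F_j(y)\qquad\text{and}\qquad G^{-1/2}\nabla^2F_j(y)G^{-1/2}.$$
All entries have size $m^{O(1)}$. Hence $O(\log m)$ bits per entry determine the Hessian within a factor $1\pm10^{-3}$, and the gradient within $10^{-3}$ in the dual local norm.

Both parties take the resulting Newton step and replace $G$ by the approximate Hessian. If $\lambda\le1/5$ before the step, the new point is within local distance $1/100$ of the exact Newton iterate. Facts 1 and 3 then give $\lambda\le1/10$.

Start with $u$ equal to the approximation of $\nabla F(0)$. By Fact 2, multiplying $u$ by $1\pm1/(20\sqrt\nu)$ takes $\lambda\le1/10$ to $\lambda\le1/5$. One step then restores $\lambda\le1/10$.

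Shrink $u$ in this way until $\|u\|_2\le m^{-3/2}/20$. Replace it by the positive multiple $tb$ of norm $m^{-3/2}/20$, which keeps $\lambda\le1/5$, and take a step. Then increase $t$ until $2\nu/t\le\varepsilon m^{-2}\|b\|_2$. This takes $O(\sqrt m\log(m/\varepsilon))$ steps in total. By Fact 4, the output $b^\top y+2\nu/t$ is correct. $\square$

## 3 A polytope of paths

We represent a pointer by a unit of mass placed in a pattern inside a block of coordinates, called a register. A linear inequality forces the next register to carry the pattern of the next pointer. This inequality loses an amount proportional to the stray mass in the current register, and the loss becomes further stray mass. To slow this growth, we provide many registers at each step and force the stray mass to spread among them.

### 3.1 States, addresses and windows

Fix integers $L\ge0$, $N\ge1$, $g\ge2$ and a power of two $K$. Set
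$$q=K^g,\qquad R=NK^L,\qquad\gamma=g(L+1),\qquad\alpha=\gamma/K,\qquad\beta=\gamma/K^2.$$
Throughout this section we assume
$$K\ge8\gamma^{L+1}.\tag{1}$$
In particular $K\ge16$. We identify $\{0,\dots,K-1\}$ with the field $\mathbb F_K\subset\mathbb F_{K^2}$.

For $0\le j\le L$, a *$j$-window* is an interval $\{k,\dots,k+K^j-1\}\subseteq\{0,\dots,R-1\}$ with $K^j\mid k$. For $j\ge1$ it splits into $K$ windows of level $j-1$, its *children*. The index of the child containing time $k'$ is
$$w_j(k')=\lfloor k'/K^{j-1}\rfloor\bmod K.$$

For $0\le k\le R$, the set of *states* at time $k$ is
$$\Sigma_k=\{(\sigma_0,\dots,\sigma_L)\in[q]^{L+1}:\ \sigma_j=\sigma_0\text{ whenever }K^j\mid k\}.$$
A *path* is any sequence $p=(p_0,\dots,p_R)$ in $[q]$. Its state at time $k$ is $\pi^k\in\Sigma_k$, given by
$$\pi^k_j=p_{K^j\lfloor k/K^j\rfloor}\qquad(0\le j\le L).$$
Thus a state records the current pointer and the pointer at the start of each current window.

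For each $j\in\{0,\dots,L\}$, fix an injection from $[q]^{L+1-j}$ into the polynomials over $\mathbb F_K$ of degree less than $\gamma$. This is possible because $q^{L+1}=K^\gamma$. Let $h_{\sigma,j}$ be the image of $(\sigma_j,\dots,\sigma_L)$. The *pattern* of $\sigma$ and its *address* at time $k$ are
$$S_\sigma=\{(t,h_{\sigma,0}(t)):t\in\mathbb F_{K^2}\},\qquad \ell_k(\sigma)=\big(h_{\sigma,j}(w_j(k))\big)_{j=1}^L\in\mathbb F_K^L.$$
A pattern has $K^2$ elements. Patterns of distinct states share fewer than $\gamma$ elements.

The definitions give the following property of a path, on any $j$-window $W$ starting at $k$.

**(A)** Coordinates $j+1,\dots,L$ of $\ell_{k'}(\pi^{k'})$ are constant for $k'\in W$. If $j\ge1$, coordinate $j$ equals $h_{\pi^k,j}(w_j(k'))$.

We use variables $z_{k,\ell,i}$, where $0\le k\le R$, $\ell\in\mathbb F_K^L$ and $i\in\mathbb F_{K^2}\times\mathbb F_{K^2}$. Their number is
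$$m_1=(R+1)K^{L+4}\le2NK^{2L+4}.\tag{2}$$
For $\sigma\in\Sigma_k$, define the linear forms
$$\mu_k(\sigma)=\sum_iz_{k,\ell_k(\sigma),i},\qquad\phi_k(\sigma)=\sum_{i\in S_\sigma}z_{k,\ell_k(\sigma),i}.$$
They measure the mass in the register of $\sigma$ and the part of that mass on its pattern.

Let $W$ be a $j$-window starting at $k$, and let $\sigma\in\Sigma_k$.

- $M_W(\sigma)$ is the sum of $z_{k',\ell,i}$ over $k'\in W$, all $i$, and all $\ell$ that agree with $\ell_k(\sigma)$ in coordinates $j+1,\dots,L$.
- For $j\ge1$, $M'_W(\sigma)$ is the part of this sum in which, moreover, coordinate $j$ of $\ell$ equals $h_{\sigma,j}(w_j(k'))$.

The polytope $Z\subset\mathbb R^{m_1}$ is defined by
$$z\ge0,\qquad\sum_{\ell,i}z_{k,\ell,i}\le1\quad(0\le k\le R),\tag{3}$$
$$M'_W(\sigma)\le\alpha M_W(\sigma)+(1-\alpha)|W|\,\phi_k(\sigma).\tag{4}$$
Inequality (4) is imposed for every window $W$ of level at least 1, with start $k$, and every $\sigma\in\Sigma_k$. Note that $Z$ does not depend on $f_A$ or $f_B$.

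### 3.2 Feasibility of paths

For a path $p$ with states $\pi^k$, let $u_p$ have entry $K^{-2}$ at $(k,\ell_k(\pi^k),i)$ for all $k$ and all $i\in S_{\pi^k}$. Its other entries are zero.

**Lemma 3.1.** *We have $u_p\in Z$. Moreover, at $z=u_p$,*
$$\phi_k(\pi^k)=\mu_k(\pi^k)=1,\qquad\phi_k(\sigma)\le\beta\mu_k(\sigma)\quad\text{for all }\sigma\in\Sigma_k\setminus\{\pi^k\}.\tag{5}$$

*Proof.* Eq. (3) and the equalities in (5) are immediate. Let $\sigma\ne\pi^k$. If the two addresses differ, then $\phi_k(\sigma)=\mu_k(\sigma)=0$. Otherwise $\mu_k(\sigma)=1$ and $\phi_k(\sigma)=|S_\sigma\cap S_{\pi^k}|/K^2\le\beta$.

Now consider (4) for a $j$-window $W$ starting at $k$. If $\sigma=\pi^k$, both sides equal $|W|$ by (A).

Suppose $\sigma\ne\pi^k$. If their addresses differ in a coordinate above $j$, then $M'_W(\sigma)=0$ by (A), and (4) holds. Otherwise $M_W(\sigma)=|W|$. Since $K^j\mid k$, a state in $\Sigma_k$ is determined by its components $j,\dots,L$. Hence $h_{\sigma,j}\ne h_{\pi^k,j}$, and these polynomials agree at fewer than $\gamma$ points. By (A), $M'_W(\sigma)\le\gamma K^{j-1}=\alpha|W|$. $\square$

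### 3.3 Stability along a path

Fix a path $p$, and abbreviate $\phi_k=\phi_k(\pi^k)$ and $\mu_k=\mu_k(\pi^k)$. The *links* of $p$ are the linear forms
$$r_k=(1-\beta)\phi_{k+1}-\phi_k+\beta\mu_k\qquad(0\le k<R).$$
On its own, the inequality $r_k\ge0$ lets the deficit $1-\phi_k$ grow by a factor $1/(1-\beta)$ in one step. Inside $Z$, the deficit hardly grows over $K^L$ steps.

**Lemma 3.2.** *Let $z\in Z$ satisfy $r_k\ge0$ for all $k$. If an $L$-window starts at $k_0$, then*
$$1-\phi_k\le\Big(1+\frac1{2K}\Big)(1-\phi_{k_0})\qquad\text{for }k_0\le k\le k_0+K^L.$$

*Proof.* For a window $W$ starting at $k$, put
$$E(W)=M_W(\pi^k)-\sum_{k'\in W}\phi_{k'},\qquad\Lambda(W)=\sum_{k'\in W}(\mu_{k'}-\phi_{k'}).$$
The two quantities coincide on $0$-windows, and every term of $\Lambda(W)$ is nonnegative.

The inequality $r_{k'}\ge0$ gives
$$\phi_{k'}-\phi_{k'+1}\le\frac\beta{1-\beta}(\mu_{k'}-\phi_{k'})\le2\beta(\mu_{k'}-\phi_{k'}).$$
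Summing these inequalities, we get
$$\phi_k-\phi_{k'}\le2\beta\Lambda(W)\qquad\text{for }k\le k'\le k+|W|.\tag{6}$$

Suppose $W$ has level $j\ge1$. By (A), $M'_W(\pi^k)$ is the sum of $M_{W'}(\pi^{\min W'})$ over the children $W'$ of $W$. Take (4) with $\sigma=\pi^k$ and subtract $\sum_{k'\in W}\phi_{k'}$ from both sides. Together with (6), this yields
$$\sum_{W'}E(W')\le\alpha E(W)+(1-\alpha)\sum_{k'\in W}(\phi_k-\phi_{k'})\le\alpha E(W)+2\beta K^j\Lambda(W).\tag{7}$$

Let $V$ be the $L$-window starting at $k_0$. Let $e_j$ be $K^{-j}$ times the sum of $E(W)$ over the $j$-windows $W\subseteq V$, so that $e_0=\Lambda(V)\ge0$. Summing (7) over these windows and dividing by $K^{j-1}$ gives
$$e_{j-1}\le\gamma e_j+2\alpha e_0\qquad(1\le j\le L).$$
Since $\gamma\ge2$, iteration gives $e_0\le\gamma^Le_L+2\alpha\gamma^Le_0$. By (3) and (6),
$$e_L\le K^{-L}\sum_{k\in V}(1-\phi_k)\le1-\phi_{k_0}+2\beta e_0.$$
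Therefore
$$e_0\le\gamma^L(1-\phi_{k_0})+2(\alpha+\beta)\gamma^Le_0.$$

By (1), the last coefficient is at most $1/2$, so $e_0\le2\gamma^L(1-\phi_{k_0})$. Applying (6) to $V$ gives
$$1-\phi_k\le(1+4\beta\gamma^L)(1-\phi_{k_0}).$$
Finally, $4\beta\gamma^L=4\gamma^{L+1}/K^2\le1/(2K)$ by (1). $\square$

We also need an interior point. Put $\Theta=2K^{L+4}\le m_1$ and $z^\circ=\mathbf 1/\Theta$. At $z^\circ$ the mass at each time is $1/2$, and
$$\phi_k(\sigma)=K^2/\Theta,\qquad\beta\mu_k(\sigma)=\gamma K^2/\Theta,\qquad M'_W(\sigma)=M_W(\sigma)/K.\tag{8}$$
Hence $z^\circ$ satisfies (3) and (4) strictly, and every link has value at least $1/\Theta$ there.

## 4 Lower bounds on the number of rounds

Fix $\delta\in(0,1/2)$ and $C\ge1$. In this section $m$ is sufficiently large in terms of $\delta$ and $C$ only. Let $K$ be the largest power of two not exceeding $m^{\delta/6}$, and let $g=\lceil28(C+1)/\delta\rceil$. Then $K\ge m^{\delta/7}$ and $q=K^g\ge m^{4C+4}$.

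We only use values of $L$ with $K^{2L}\le m$. These satisfy $L\le4/\delta$, so $\gamma$ is bounded independently of $m$ and (1) holds. We also have the following consequence of Thm. 2.2.

**(B)** If $t\le m^{C+1}$, finding the parity of the true $p_t$ with messages of $m^C$ bits takes at least $t$ rounds.

Indeed, fewer rounds carry at most $m^{2C+1}$ bits, whereas Thm. 2.2 requires $\Omega(m^{2C+2})$.

### 4.1 Programs of polynomial size

**Theorem 4.1.** *There is $C'=O(C/\delta)$ with the following property. Consider the tame LPs with $m$ equality constraints, at most $m^{C'}$ variables, and integer data of absolute value at most $m^2$. For every $\varepsilon\in(0,1]$, any $(\varepsilon,m^C)$-protocol for this class has at least*
$$\rho(m,\varepsilon)=m^{-\delta}\min\big\{m,\sqrt{m\log(2/\varepsilon)}\big\}$$
*rounds.*

*Proof.* Put $J=\log(2/\varepsilon)\ge1$ and $N=\lfloor\min\{J,m/(2K^4)\}\rfloor\ge1$. Let $L\ge0$ be the largest integer with $2NK^{2L+4}\le m$. Then $m_1\le m$ by (2), and
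$$R^2=N^2K^{2L}>\frac{Nm}{2K^6}\ge\frac{m\min\{J,m\}}{8K^{10}}.$$
Thus $R\ge\rho(m,\varepsilon)$. By (B), it suffices to show that the protocol finds the parity of the true $p_R$.

*The program.* For $k<R$ and $\sigma\in\Sigma_k$, define $\sigma^+\in\Sigma_{k+1}$ as follows. Let $f=f_A$ if $k$ is even, and $f=f_B$ otherwise. Set $\sigma_j^+=f(\sigma_0)$ if $K^j\mid k+1$, and $\sigma_j^+=\sigma_j$ otherwise. The states of the true path satisfy $(\pi^k)^+=\pi^{k+1}$ and $\pi^0=(1,\dots,1)$.

We maximize $\phi_0(\pi^0)$ over $z\in Z$ subject to
$$(1-\beta)\phi_{k+1}(\sigma^+)\ge\phi_k(\sigma)-\beta\mu_k(\sigma)\qquad(k<R,\ \sigma\in\Sigma_k),\tag{9}$$
$$\phi_R(\sigma)\le\beta\mu_R(\sigma)\qquad(\sigma\in\Sigma_R,\ \sigma_0\text{ odd}).\tag{10}$$
Bob can write down (9) for odd $k$, and Alice can write down all the other inequalities. No communication is needed for this.

*The gap.* Suppose $p_R$ is even, and take $z=u_p$ for the true path $p$. By Lemma 3.1, (9) holds with equality when $\sigma=\pi^k$, and has a nonpositive right-hand side otherwise. The same lemma gives (10) and $z\in Z$. The maximum is therefore $1$.

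Suppose $p_R$ is odd. Every feasible $z$ has nonnegative links along the true path, and satisfies $\phi_R\le\beta$. Applying Lemma 3.2 to the $N$ windows of level $L$, and using $\beta\le1/(8K)$, we obtain
$$1-\phi_0\ge(1-\beta)\Big(1+\frac1{2K}\Big)^{-N}\ge\Big(1-\frac1K\Big)^N=:\kappa.$$
Since $N\le J$, we have
$$\frac\varepsilon{1+\varepsilon}\le\frac1{1+2^{N-1}}\le2^{-(N+1)/2}<\Big(\frac{15}{16}\Big)^N\le\kappa.$$
It follows that $(1+\varepsilon)(1-\kappa)<1$.

*Standard form.* Substitute $z=(\mathbf 1+y)/\Theta$. Then (3) becomes
$$-y\le\mathbf 1,\qquad\sum_{\ell,i}y_{k,\ell,i}\le K^{L+4},$$
which confines $y$ to $[-m,m]^{m_1}$.

Multiply (4) by $K$, and (9) and (10) by $K^2$. Each then reads $a^\top z\le0$, where $a$ is integral and $\|a\|_\infty\le K^{L+2}\le m$. By (8), each holds strictly at $z^\circ$. In the new variables it reads $a^\top y\le-a^\top\mathbf 1$, with an integer right-hand side in $[1,m^2]$.

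Add $m-m_1$ unused coordinates restricted to $[-1,1]$, and take the objective $b^\top y=\Theta\phi_0-K^2$, where $b$ is a fixed 0–1 vector. This is the dual $(D)$ of a tame LP. The number of its inequalities, and hence of variables in $(P)$, is at most $4m+3RK^\gamma=m^{O(C/\delta)}$.

The optimal value is $\Theta-K^2$ if $p_R$ is even, and at most $(1-\kappa)(\Theta-K^2)$ if $p_R$ is odd. A correct output therefore satisfies $\tilde{\mathsf v}\ge\Theta-K^2$ exactly when $p_R$ is even. $\square$

For $N=1$ the two optimal values differ by a factor of at least $K$. Thus $m^{1/2-\delta}$ rounds are needed even for an approximation factor of $m^{\delta/8}$.

In these instances all costs are at least $1$ and $\mathsf v\le m$. Every primal optimum consequently satisfies the explicit bound $\langle e,x\rangle\le\theta$ assumed in [12], with $\theta=m$ and $e$ the all-ones vector.

### 4.2 Dependence on the accuracy

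We now reuse the same coordinates at many scales. For this we first turn Lemma 3.2 into a separation statement.

**Lemma 4.2.** *Let $N=1$ and $m_1\le m$. For each path $p$ there is $a_p\in\mathbb R^{m_1}$, with $\|a_p\|_\infty\le2m^2$, such that every path $p'\ne p$ with $p'_0=p_0$ satisfies:*

1. *$a_p^\top(u_{p'}-u_p)\ge1/4$ if $p$ and $p'$ obey a common $f_A$;*
2. *$a_p^\top(u_{p'}-u_p)\le-1/4$ if $p$ and $p'$ obey a common $f_B$.*

*Proof.* Use the forms $\phi_k$ and $r_k$ of $p$. Put $\Delta=\sum_{k=0}^R(1-\phi_k)$, which is nonnegative on $Z$. By Lemma 3.2, $\Delta\le2(R+1)(1-\phi_0)$ at all points of $Z$ where the links are nonnegative. LP duality gives multipliers $\lambda_k\ge0$ such that
$$\Delta+\sum_k\lambda_kr_k\le2(R+1)(1-\phi_0)\qquad\text{on all of }Z.\tag{11}$$
Evaluating at $z^\circ$ shows that $\sum_k\lambda_k\le2(R+1)\Theta\le m^2$.

The affine function
$$\Psi=\frac\Delta2+\sum_{k\text{ even}}\lambda_kr_k$$
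vanishes at $u_p$. Let $a_p$ be its gradient. Then $\|a_p\|_\infty\le2m^2$, and $\Psi(u_{p'})=a_p^\top(u_{p'}-u_p)$.

At $u_{p'}$ we have $\phi_0=1$. We also have $\Delta\ge1-\beta\ge1/2$ by (5), because the states of the two paths differ at some time.

Suppose both paths obey $f_A$, and let $k$ be even. If their states at time $k$ differ, (5) gives $r_k\ge0$. If these states agree, so do the next ones, and $r_k=0$. Hence $\Psi\ge\Delta/2\ge1/4$.

If both paths obey $f_B$, the same argument gives $r_k\ge0$ for odd $k$. Then (11) gives $\sum_{k\text{ even}}\lambda_kr_k\le-\Delta$, so $\Psi\le-\Delta/2\le-1/4$. $\square$

**Theorem 4.3.** *Let $2^{-m^C}\le\varepsilon\le1$. Any $(\varepsilon,m^C)$-protocol for all tame LPs with $m$ equality constraints has at least*
$$m^{1/2-\delta}\log(2/\varepsilon)$$
*rounds.*

*Proof.* If $\varepsilon\ge m^{-12}$, apply Thm. 4.1 with $\delta/2$. Otherwise put $\eta=m^{-4}$, and let $H\ge1$ be the largest integer with $\eta^{2H+1}>\varepsilon$. Then $H\le m^C$ and $\log(2/\varepsilon)\le21H\log m$.

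Take $N=1$, and let $L$ be the largest integer with $2K^{2L+4}\le m$. Then $L\ge1$, the length $R=K^L$ is even, and $m_1+3\le m$. Since $R>\sqrt{m/2}\,/K^3$, we have
$$m^{1/2-\delta}\log(2/\varepsilon)\le HR\le m^{C+1}.$$
By (B), it suffices to show that the protocol finds the parity of the true $p_{HR}$.

*Points for long paths.* Fix a choice of $a_p$ in Lemma 4.2 for every path $p$. A *long path* is a sequence $\mathbf p=(1,p_1,\dots,p_{HR})$ in $[q]$. Its blocks are the paths $(p_{iR},\dots,p_{(i+1)R})$ for $0\le i<H$. Since $R$ is even, $\mathbf p$ obeys $f_A$ or $f_B$ exactly when all its blocks do.

Write $u_i$ and $a_i$ for the vectors of block $i$, and define
$$s_i=\sum_{l\le i}\eta^lu_l,\qquad s=s_{H-1},\qquad G(\xi)=\sum_{l<H}\eta^la_l^\top(\xi-s_l).$$
We associate with $\mathbf p$ the point
$$\omega_{\mathbf p}=(s,G(s),1)\in\mathbb R^{m_1+2}.$$
Since $\|u_l\|_1\le m$, we have $\|s-s_l\|_1\le2m\eta^{l+1}$. It follows that $|G(s)|\le8m^3\eta$ and $\|\omega_{\mathbf p}\|_\infty\le1$. Also $\|\nabla G\|_\infty\le4m^2$ and $|G(0)|\le8m^3$, so
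$$y_{\mathbf p}=\eta\,(\nabla G,-1,G(0))$$
has entries in $[-1,1]$.

*Separation.* Let $\mathbf p'\ne\mathbf p$ be another long path, and mark its objects with primes. Then
$$y_{\mathbf p}^\top\omega_{\mathbf p'}=\eta\big(G(s')-G'(s')\big).$$
Let $i$ be the first block in which the long paths differ. The two versions of this block have the same first pointer.

In $G(s')-G'(s')$, the terms with $l<i$ cancel. The term with $l=i$ is
$$\eta^{2i}a_i^\top(u'_i-u_i)+\eta^i(a_i-a'_i)^\top(s'-s'_i),$$
and its second summand has absolute value at most $8m^3\eta^{2i+1}$. For $l>i$ we have $\|s'-s_l\|_1\le4m\eta^i$, so term $l$ has absolute value at most $12m^3\eta^{l+i}$. Altogether,
$$\big|G(s')-G'(s')-\eta^{2i}a_i^\top(u'_i-u_i)\big|\le32m^3\eta^{2i+1}\le\eta^{2i}/8.$$
Since $\eta^{2i}/8\ge\eta^{2H}$, Lemma 4.2 gives
$$\begin{aligned}y_{\mathbf p}^\top\omega_{\mathbf p'}&\ge\eta^{2H+1}&&\text{if }\mathbf p,\mathbf p'\text{ obey }f_A,\\ y_{\mathbf p}^\top\omega_{\mathbf p'}&\le-\eta^{2H+1}&&\text{if }\mathbf p,\mathbf p'\text{ obey }f_B.\end{aligned}\tag{12}$$

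*The program.* We maximize $\tau$ over $(y,\tau)\in[-2,2]^{m_1+3}$ subject to
$$\begin{aligned}\tau-y^\top\omega_{\mathbf p'}&\le1&&\text{for all }\mathbf p'\text{ obeying }f_A\text{ with }p'_{HR}\text{ even},\\ \tau+y^\top\omega_{\mathbf p'}&\le1&&\text{for all }\mathbf p'\text{ obeying }f_B\text{ with }p'_{HR}\text{ even}.\end{aligned}$$
Alice holds the box and the first family, and Bob holds the second. After padding with unused coordinates as before, this is the dual of a tame LP with $m$ equality constraints.

Let $\mathbf p$ be the true long path. If $p_{HR}$ is even, then $\mathbf p$ occurs in both families. Adding its two inequalities gives $\tau\le1$, so $\mathsf v=1$.

If $p_{HR}$ is odd, then $\mathbf p$ occurs in neither family. By (12), the point $(y_{\mathbf p},1+\eta^{2H+1})$ is feasible, so $\mathsf v>1+\varepsilon$. Comparing $\tilde{\mathsf v}$ with $1+\varepsilon$ therefore reveals the parity. $\square$

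LPs are SCPs, and $\delta$ is arbitrary. Combining Thm. 4.3 with Prop. 2.3 gives the result announced in the abstract.

**Corollary 4.4.** *Fix $C\ge3$. Uniformly for $2^{-m^C}\le\varepsilon\le1$, the least number of rounds of an $(\varepsilon,m^C)$-protocol for tame SCPs with $m$ equality constraints is $m^{1/2+o(1)}\log(2/\varepsilon)$.*

## 5 Consequences for projection methods

We now state Thm. 4.1 for three ways of accessing an LP with columns $(c_j,A^j)$. In each, the method may be randomized, and each request may depend arbitrarily on all earlier answers.

**Sketches.** The method chooses a map $\psi$ whose values are vectors of $m^C$ integers of $m^C$ bits each. It receives $\sum_j\psi(j,c_j,A^j)$. In finite precision, this covers reweighted RPs of the variables of $(P)$, and aggregations of the inequalities of $(D)$. It also covers the matrices $A\operatorname{diag}(w)A^\top$ of an IPM, and their tensor analogues of any fixed order. The weights may be slacks, primal variables, Lewis weights, or any other quantities updated column by column from the earlier answers.

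**Passes.** The method reads the columns once, in a given order, with $m^C$ bits of memory.

**Projected programs.** The method chooses a $d\times m$ matrix $T$, where $d\le m$ is fixed, and forms the projected program of [12]:
$$\min\{c^\top x:TAx=Tb,\ x\ge0\}.\tag{$P_T$}$$
It receives a basic optimal solution, the original columns in its support, and a dual optimal solution. It must be correct whichever optimal solutions are returned.

**Corollary 5.1.** *For $\delta\in(0,1/2)$ and $C\ge1$ there is $C'$ such that the following holds for large $m$. Suppose a method attains the guarantee of Definition 2.1 on the class of LPs in Thm. 4.1. Then it needs at least $\rho(m,\varepsilon)$ sketches, at least $\rho(m,\varepsilon)$ passes, or at least $\rho(m,\varepsilon)/d$ projected programs, according to its type of access.*

*Proof.* A sketch is simulated by two messages containing the parties' partial sums. A pass in which Alice's columns come first is simulated by two messages containing the memory state.

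For $(P_T)$, discard dependent rows of $T$. The dual has at most $d$ variables $\zeta$, and its feasible set $\{\zeta:T^\top\zeta\in Y\}$ is nonempty and bounded. The parties solve it by Clarkson's iterative algorithm [7], adding the redundant bounds $\|T^\top\zeta\|_\infty\le2m$ to each subproblem. That algorithm takes $O(d\log n)$ iterations in expectation. Each iteration samples $O(d^2)$ weighted inequalities and computes the total weight of the violated ones, which takes $O(1)$ messages of $m^{O(1)}$ bits. The last sample yields optimal primal and dual solutions.

Stop the whole simulation after 100 times this bound on its expected number of rounds. This adds at most $1/100$ to the error probability. Taking the median of three simultaneous independent runs restores success probability $2/3$.

In all three cases, apply Thm. 4.1 with $\delta/2$ and a larger constant $C$. This absorbs the constant and logarithmic factors. $\square$

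In particular, take $d=O(\log m)$, as in [12]. Then $m^{1/2-\delta}$ projected programs are needed for a factor 2, and $m^{1-\delta}$ for the exact value, for every fixed $\delta>0$. Allowing polylogarithmically many sketches between solves does not change this. One sketch provides the matrix $AA^\top$ used for solution retrieval in [12].

These bounds count rounds in finite precision, for programs with many more variables than equality constraints. They do not bound running time, and they do not address the case $n=O(m)$. For LPs of polynomial size they determine the exponent of $m$ both at inverse polynomial accuracy and for exact solution. At intermediate accuracies, whether such LPs need about $\sqrt{m\log(1/\varepsilon)}$ or $\min\{m,\sqrt m\log(1/\varepsilon)\}$ rounds, or something in between, remains open.

## References

[1] X. Allamigeon, S. Gaubert, N. Vandame. No self-concordant barrier interior point method is strongly polynomial. *STOC*, 2022.

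[2] S. Assadi, Y. Chen, S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.

[3] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[4] M. Braverman, G. Kol, S. Moran, R. Saxena. Near optimal distributed learning of halfspaces for two parties. *COLT*, 2021.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[6] T. Chan, E. Chen. Multi-pass geometric algorithms. *Discrete Comput. Geom.* 37, 2007.

[7] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[8] S. Dey, J. Xu. Random projection with linear equalities and inequalities. arXiv:2610.09324, 2026.

[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

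[10] A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC*, 2022.

[11] Y. T. Lee, A. Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.

[12] L. Liberti, P.-L. Poirion, K. Vu. Random projections for conic programs. *Linear Algebra Appl.* 626, 2021.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.

[14] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] Yu. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[16] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.

[17] M. Pilanci, M. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.* 17, 2016.

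[18] P.-L. Poirion, B. Lourenço, A. Takeda. Random projection of linear and semidefinite problem with linear inequalities. *Linear Algebra Appl.* 664, 2023.

[19] L. Schulman. Coding for interactive communication. *IEEE Trans. Inform. Theory* 42, 1996.

[20] Z. Song, R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[21] M. Todd, Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.* 62, 1996.

[22] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

[23] K. Vu, P.-L. Poirion, L. Liberti. Random projections for linear programming. *Math. Oper. Res.* 43, 2018.

[24] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.* 29, 2020.
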